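\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Rem}{\medskip\noindent{\bf Remark.} }
\newcommand{\Prf}{\medskip\noindent{\bf Proof.} }
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Fluctuations of multi-layer polynuclear growth lines\\
bound in clusters at a wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the non-intersecting lines of the discrete multi-layer polynuclear
growth model in a half space under a general rule at the origin. The sizes of
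the clusters of adjacent lines must lie in a set $S$ which is closed under
addition, and any finite range boundary energy is allowed. The orthogonal and
symplectic cases of Sasamoto and Imamura are $S=\{1,2,3,\ldots\}$ and
$S=\{2,4,6,\ldots\}$ with zero energy. We prove that the finite dimensional
scaling limit near the origin depends only on $k=\min S$. It is the soft edge
limit of Hermitian Dyson Brownian motion started from a $k$-fold degenerate
Gaussian $\beta$ ensemble with $\beta=k^2$. The Dyson indices which occur at
the wall in this class are thus exactly $1,4,9,16,\ldots$. We also show that for
$k\ge3$ no non-negative source in the growth model itself produces these laws in
the same scaling.

\medskip\noindent
[Keywords: polynuclear growth; non-intersecting paths; $\beta$ ensembles;
Tracy-Widom distribution; transition ensemble]
\end{abstract}

\section{Introduction}
The fluctuations of a randomly growing surface in one dimension are universal,
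but they retain a memory of the geometry. The polynuclear growth (PNG) model
shows this clearly. Its droplet is the top member of a family of
non-intersecting lines, and in the full space it converges to the Airy process
\cite{PS,Jo2003}. In a half space the height at the origin has GSE, GOE or
Gaussian fluctuations, according to the strength of the source there \cite{BR}.

Sasamoto and Imamura \cite{SI} determined how the wall is joined to the bulk.
For the critical source the lines have free ends at the origin, and without a
source they start in adjacent pairs. The scaling limits are the
orthogonal-unitary and the symplectic-unitary transitions of random matrix theory
\cite{FNH}. The theory of Pfaffian Schur processes \cite{BoR,BBCS,BBNV} has since
covered all strengths of the source. The limiting line ensembles were constructed
in \cite{DY,DSY}, and convergence for non-critical sources was proved in
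\cite{DDY}. In each of these limits the lines reach the wall singly or in pairs,
and the proofs start from Pfaffian formulas.

One may ask how far the correspondence between rules at the wall and transition
ensembles extends. What happens if the lines must start in triples, or if they
are only forbidden to start alone? A group of $q$ adjacent lines acts as a charge
$q$ in a logarithmic gas. The underlying confluent Vandermonde identity, and its
relation to square values of $\beta$, are known from work on hyperpfaffians
\cite{LT,Si}. A continuous gas of charges one and two was solved in \cite{RSX}.
For discrete gases, Tracy-Widom $\beta$ limits were obtained by Guionnet and Huang
\cite{GH}; see \cite{HXX} for dynamical results. The gases in \cite{GH} have one
species of particles, with a special interaction for which Nekrasov's equations
hold. A general rule at the wall leads instead to a mixture of charges whose
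composition is random.

In this article we treat all rules of the following form. The cluster sizes at
the origin must belong to a set $S$ closed under addition, and there is a fixed
finite range energy at the origin. The weights elsewhere are those of \cite{SI}.
We show that the top lines converge, in finite dimensional distributions, to a
transition from $\beta=k^2$ to the unitary class, where $k=\min S$ (Theorem
\ref{main}). If no line may start alone, the limit is the symplectic-unitary
transition. If clusters of sizes one and two are forbidden, the top line has the
Tracy-Widom law with $\beta=9$ at the wall. To our knowledge, such laws have not
been obtained before from ordinary non-intersecting paths with a local boundary
rule. In the opposite direction, a lower bound on the upper tail shows that in
this scaling only the two cases of \cite{SI} can be grown from a non-negative
source (Theorem \ref{nogo}).

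The main point is to show that no cluster larger than $k$ stays near the edge.
A single such cluster need not be removable by a local change, because its size
modulo $k$ is an obstruction. We send the excess charge deep into the gas, and
compare this move with a second one which carries charge the opposite way. The
random parts of the two energy differences cancel.

Several of our tools are borrowed. Exchanging particles and then applying the
maximum principle is classical for Fekete points \cite{ST}; see \cite{Th} for
related moves in Coulomb gases. Smooth changes of variables in a log-gas are used
in \cite{Jo1998,BFG}, and conditioning on all but the top particles in
\cite{BEY,GH}. Monotone comparison of line ensembles is central in \cite{CH,AH}.
The edge dynamics from a given configuration was studied in \cite{KT}.

Section \ref{model} defines the model and lists the known results we use. The gas
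at the origin is analyzed in section \ref{gas}, and its top clusters in section
\ref{sizes}. The scaling limit is taken in section \ref{scaling}. Sources are
considered in section \ref{source}. Discussions and the conclusion follow.

\section{Model}\label{model}
Fix $0<\alpha<1$. Partitions have $N$ parts, which may be zero, and
$\mu\prec\lambda$ means
$\lambda_1\ge\mu_1\ge\lambda_2\ge\cdots\ge\lambda_N\ge\mu_N$. A configuration of
the multi-layer PNG model at time $2N$ is a sequence
\begin{equation}\label{zigzag}
 \lambda(0)\prec\lambda(1)\succ\lambda(2)\prec\cdots\succ\lambda(2N)=0 .
\end{equation}
The $i$th line has height $\lambda_i(r)+1-i$ at position $r$. We give the
configuration a probability proportional to
\begin{equation}\label{weight}
 F(\lambda(0))\prod_{r=0}^{2N-1}\prod_{i=1}^N
 \alpha^{|\lambda_i(r+1)-\lambda_i(r)|}.
\end{equation}
To define $F$, place particles at the sites $\ell_j=\lambda_j(0)+N-j$, and let
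$o_x\in\{0,1\}$ be the occupation number of $x\in\mathbb Z$. A \emph{cluster} is a
maximal run of occupied sites. Fix a non-empty set $S$ of positive integers with
$S+S\subset S$, an integer $R_0\ge0$, and a real function $\Phi$ on
$\{0,1\}^{R_0+1}$ with $\Phi(0,\ldots,0)=0$. We set
\begin{equation}\label{rule}
 F=\mathbf 1\{\text{all cluster sizes lie in }S\}\,
 \exp\sum_{x\in\mathbb Z}\Phi(o_x,\ldots,o_{x+R_0}),\qquad k=\min S,
\end{equation}
and let $N\to\infty$ through $S$. A cluster of size $k$ is called a \emph{block},
and a larger one is called \emph{heavy}. For $\Phi=0$, the sets of all positive
integers and of the even ones give the two models of \cite{SI}.

By the skew Cauchy identity, the sum of the product in (\ref{weight}) over
$\lambda(1),\lambda(2),\ldots$ is a constant times the Schur polynomial
$s_{\lambda(0)}(\alpha,\ldots,\alpha)$ in $N$ variables. So the particles have
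the weight
\begin{equation}\label{w}
 w(\ell)=F\,\prod_{i<j}(\ell_i-\ell_j)\prod_j\alpha^{\ell_j},
 \qquad \ell_1>\cdots>\ell_N\ge0 .
\end{equation}
The right half of the \emph{full space model} is (\ref{weight}) with
$F(\lambda)=s_\lambda(\alpha,\ldots,\alpha)$. It has the same conditional law
given $\lambda(0)$, and its particle weight is the square of (\ref{w}) with $F=1$.

We use the scaling of \cite{SI},
\begin{equation}\label{H}
 H_{N,i}(\tau)=\frac{\lambda_i(2\lfloor cN^{2/3}\tau\rfloor)-aN}{dN^{1/3}}+\tau^2,
 \qquad \tau\ge0,
\end{equation}
where $a=\frac{2\alpha}{1-\alpha}$, $c=\frac{(1+\alpha)^{2/3}}{\alpha^{1/3}}$ and
$d=\frac{\alpha^{1/3}(1+\alpha)^{1/3}}{1-\alpha}$.

Next we define the transition ensemble. The Gaussian $\beta$ ensemble
$x_1>\cdots>x_n$ has density proportional to
$\prod_{i<j}(x_i-x_j)^\beta\prod_je^{-\beta nx_j^2/4}$. Let $X(0)$ be the diagonal
matrix of size $kn$ in which each $x_j$ appears $k$ times. Let $X(t)$ be the
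Hermitian Ornstein-Uhlenbeck process with drift $-X$ whose stationary law is the
GUE with limiting spectrum $[-2,2]$. We denote by $T_{n,i}(\tau)$ the $i$th largest
eigenvalue of
\begin{equation}\label{T}
 (kn)^{2/3}\bigl(X((kn)^{-1/3}\tau)-2\bigr).
\end{equation}
The ensembles of \cite{FNH} are $(k,\beta)=(1,1)$ and $(2,4)$. The process is
stationary in law for $(k,\beta)=(1,2)$.

The following results will be used.
\begin{itemize}
\item[(A)] \cite{RRV} For each $\beta>0$, any fixed number of the top points
$n^{2/3}(x_j-2)$ converge jointly in law to the Airy$_\beta$ points
$\Lambda^\beta_1>\Lambda^\beta_2>\cdots$. The law of $\Lambda_1^\beta$ is the
Tracy-Widom $\beta$ law, and
$\log\PP[\Lambda^\beta_1>s]\sim-\frac23\beta s^{3/2}$ as $s\to\infty$.

\item[(B)] \cite{BEY} For $\beta,\theta>0$, with probability $1-O(n^{-p})$ for
every $p$, each $x_j$ is within $n^{-2/3+\theta}\min(j,n+1-j)^{-1/3}$ of the
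corresponding quantile of the semicircle law.

\item[(C)] The variables $H_{N,i}(\tau)$ of the full space model converge in finite
dimensional distributions to the stationary Airy line ensemble $\cA_i(\tau)$
\cite{Jo2003}. (The theorem there is stated for $i=1$. The convergence of Fredholm
determinants which proves it also gives the joint generating functions of the
numbers of lines above given levels.) The same limit holds for $T_{n,i}(\tau)$
when $(k,\beta)=(1,2)$ \cite{FNH,CH}. Given everything else, the top $p$ curves
$\cA_i(\tau)-\tau^2$ on $[-1,1]$ are Brownian bridges conditioned to avoid each
other and the next curve \cite{CH}.

\item[(D)] \cite{Pr} If two probability densities with respect to a product
measure satisfy $p_1(x\wedge y)p_2(x\vee y)\ge p_1(x)p_2(y)$ for all $x,y$, then
$p_2$ stochastically dominates $p_1$.
\end{itemize}

Constants $C$ may depend on $\alpha,S,\Phi$. An event holds \emph{with high
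probability} if its probability tends to one. We fix the scales
\begin{equation}\label{scales}
\begin{gathered}
 \eps=(dN^{1/3})^{-1},\qquad L=\log N,\qquad M=\lceil L^3\rceil,\\
 m=M^{10},\qquad K=km,\qquad W=K^{100},\qquad J=10W^{3/2}.
\end{gathered}
\end{equation}
Notice that $J$ is bounded by a power of $\log N$.

\section{Log-Gas at the Origin}\label{gas}
\subsection{Rigidity}
Put $b=a+1$ and $P(z)=\frac{1+\alpha^2}{2\alpha}-\frac{1-\alpha^2}{2\alpha z}$. Let
$\rho_*$ equal $1$ on $[0,1/b]$, $\pi^{-1}\arccos P$ on $[1/b,b]$, and $0$
elsewhere. This is the Meixner equilibrium density \cite{Jo2000}. The map $P$
preserves the upper half plane. Comparing imaginary parts on the real axis and
values at infinity, we get
\begin{equation}\label{st}
 \int\frac{\rho_*(x)\,dx}{z-x}+\log\alpha=-\operatorname{arccosh}P(z),
 \qquad \operatorname{Re}\operatorname{arccosh}\ge0 .
\end{equation}
Hence $\nu_*(dx)=\rho_*(x/N)dx$ has mass $N$. Moreover
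$U_*(x)=\int\log|x-y|\,\nu_*(dy)+x\log\alpha$ is non-increasing on $[0,\infty)$, and
it equals a constant $\kappa_*$ on $[N/b,bN]$.

We mostly use the edge coordinate $\xi=\eps(x-bN)$, and write
$\xi_j=\eps(\ell_j-bN)$. In this coordinate the density of $\nu_*$ on its support is
comparable to $\sqrt{|\xi|}$ and equals
$\pi^{-1}\sqrt{|\xi|}\,(1+O(|\xi|N^{-2/3}))$. Define $\zeta_j^N$ by
$\nu_*(\zeta^N_j,\infty)=j$, and put $\zeta_j=-(3\pi j/2)^{2/3}$. We first show

\begin{proposition}\label{rigid}
The following event $\cR$ holds with high probability:
\begin{equation}\label{R}
 \xi_1\le L,\qquad
 \bigl|\#\{j:\xi_j>\xi\}-\nu_*(\xi,\infty)\bigr|\le M\quad\text{for all }\xi .
\end{equation}
\end{proposition}

\Rem We record three consequences of $\cR$. First, a cluster which meets
$[-J,\infty)$ has size at most $3M$, since $\nu_*$ gives mass $o(1)$ to any $4M$
consecutive sites there. Second,
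\begin{equation}\label{pos}
 |\xi_j-\zeta^N_j|\le CMj^{-1/3},\qquad 2M\le j\le N .
\end{equation}
Third, for $1\le Y\le N^{1/10}$ and $|u|\le Y/2$,
\begin{equation}\label{force}
 \sum_{\xi_j\le-Y}\frac1{u-\xi_j}+\frac{\log\alpha}{\eps}
 =-\frac2\pi\sqrt Y+O\Bigl(\frac MY+\frac{|u|}{\sqrt Y}\Bigr).
\end{equation}
Indeed, replacing the sum by an integral against $\nu_*$ costs $O(M/Y)$, by
integration by parts. Replacing $u$ by $0$ then costs $O(|u|/\sqrt Y)$. By
(\ref{st}) at $z=b$, what remains is $-\int_{-Y}^0|\xi|^{-1}\nu_*(d\xi)$.

\Prf We work in lattice coordinates. The packed configuration has weight at least
$e^{-CN^2}$, while those with $\ell_1=x$ have total weight at most
$e^{CN}(x+1)^{2N^2}\alpha^x$. So $\ell_1\le N^3$ with high probability.

Let $g=\gcd S$, and choose $n_0\in S$ such that all multiples of $g$ from $n_0$ on
belong to $S$. Within distance $3n_0$ of any particle there is a run $A$ of
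particles, with $|A|\in S$ and $|A|\le3n_0$, whose removal leaves all cluster sizes
in $S$. If the cluster of the particle has size at most $3n_0$, take all of it.
Otherwise take a run of length $n_0$ which leaves on each side a multiple of $g$
not less than $n_0$. Also, filling $q\in S$ successive holes keeps the sizes in
$S$, because the merged cluster has size $q$ plus a sum of elements of $S$.

There are at most $N^C$ pairs of sets of sites $A,B\subset[0,2N^3]$ with
$|A|=|B|\le3n_0$. For each pair, the map $\ell\mapsto\ell'=(\ell\setminus A)\cup B$
is injective on the configurations which contain $A$ and have no other particle in
$B$. Hence $\PP[w(\ell')>N^{C+1}w(\ell)]\le N^{-C-1}$. With high probability, then,
no such move multiplies the weight by more than $N^{C+1}$. We assume this from now
on.

Let $\nu$ be Lebesgue measure on $\bigcup_j[\ell_j,\ell_j+1]$, and put
$U(x)=\int\log|x-y|\,\nu(dy)+x\log\alpha$. Since the particles occupy distinct
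sites, $\sum_j(1+|x-\ell_j|)^{-1}\le CL$. So $U$ changes by $O(L)$ when $x$ moves by
$O(1)$, and whenever $w(\ell')>0$,
\[
 \log\frac{w(\ell')}{w(\ell)}=\sum_{x\in B}U(x)-\sum_{x\in A}U(x)+O(L).
\]
Let $\kappa=\min_jU(\ell_j)$, and take a run $A$ as above near a minimizing
particle. Let $x\le bN$ be a hole with $U(x)\ge\kappa$. Let $B$ consist of $x$ and
the next $|A|-1$ holes of $\ell\setminus A$. Each point of $B$ is within $|A|$ of $x$
or of a particle, so $U\ge\kappa-CL$ on $B$. The bound on the move now gives
$U(x)\le\kappa+CL$.

The function $D(z)=\int\log|z-y|\,(\nu-\nu_*)(dy)$ is continuous on the Riemann
sphere, vanishes at infinity, and equals $U-U_*$ on the real axis. The negative
part of $\nu-\nu_*$ is supported on hole intervals inside $[0,bN]$. There
$D\le\kappa-\kappa_*+CL$, and off this support $D$ is subharmonic. So the bound
holds everywhere. The positive part is supported on particle intervals inside
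$[N/b,\infty)$, which gives $D\ge\kappa-\kappa_*-CL$ in the same way. Evaluating at
infinity, we find $|\kappa-\kappa_*|\le CL$ and $|D|\le CL$.

It follows that $U_*(\ell_1)\ge\kappa_*-CL$. By (\ref{st}) this forces
$\xi_1\le CL^{2/3}$. Finally, $D$ is the real part of
$f(z)=\int\log(z-y)(\nu-\nu_*)(dy)$ in the upper half plane, so
$|f'(x+i\eta)|\le CL/\eta$. Both densities are at most one, so also
$|f'(x+i\eta)|\le C\log(N/\eta)$ for $\eta\le1$. For $0\le x\le2N^3$ we have
$|f(x+iN^4)|\le C$. Integration in $\eta$ gives
$\pi|(\nu-\nu_*)(x,\infty)|=|\operatorname{Im}f(x+i0)|\le CL^2$. \qed

\subsection{Continuum Approximation}
Near the edge the clusters are far apart on the lattice scale. Namely,

\begin{lemma}\label{gaps}
Let $M^2\le n\le J$. With high probability, $\xi_i-\xi_{i+1}>n^{-5}$ for every
$i\le n$ such that the particles $i$ and $i+1$ lie in different clusters.
\end{lemma}

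\Prf Take a configuration in $\cR$ for which this fails at $i$. Shift the particles
$1,\ldots,i$ up by $t\lceil n^{-5}/\eps\rceil$ sites, where $t=1,\ldots,n^2$. These
maps are injective and have disjoint images. They change $F$ by a bounded factor,
and no distance between particles decreases. By (\ref{force}) with $Y=n$, the
particles below $-n$ and the factors $\alpha^{\ell_j}$ together change $\log w$ by
$O(n\cdot\sqrt n\cdot n^{-3})$. So these configurations have probability at most
$Cn^{-2}$. Now sum over $i$. \qed

\medskip
Suppose that $n\le J$ and that the particles $n$ and $n+1$ lie in different
clusters. We call this information, together with $\ell_{n+1},\ldots,\ell_N$, an
\emph{exterior} $E$. It is \emph{good} if it comes from some configuration in $\cR$.
Its potential is
\[
 V(u)=\sum_{j>n}\log(u-\xi_j)+\frac{u\log\alpha}{\eps}.
\]
For a good exterior, (\ref{force}) with $Y=J$ gives
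\begin{equation}\label{Vprime}
 -J\le V'(u)\le\frac{CJ^{3/2}}{u-\xi_{n+1}},\qquad \xi_{n+1}<u\le2M .
\end{equation}

Let $q_1,\ldots,q_{n'}$ be the sizes of the clusters above $E$, from the top. Let
$u_i$ be the edge coordinate of the lowest particle of the $i$th cluster, plus an
independent uniform variable on $[0,\eps)$. Given $E$, the pair $(q,u)$ has a density
$p_E$. We call $u$ \emph{separated} if $u_1\le2M$ and all gaps in
$u_1>\cdots>u_{n'}>\xi_{n+1}$ are at least $\sqrt\eps$. Uniformly for good $E$,
separated $u$ and sizes in $S$ with sum $n$,
\begin{equation}\label{dens}
\begin{gathered}
 p_E(q,u)=(1+o(1))\,C_E\,e^{\cH(q,u)}\prod_iz_{q_i},\\
 \cH(q,u)=\sum_{i<j}q_iq_j\log(u_i-u_j)+\sum_iq_iV(u_i),
\end{gathered}
\end{equation}
where $z_q>0$ depends only on $q$ and $N$. To see this, note that $F$ factorizes over
separated clusters. The factors internal to a cluster go into $z_q$. In the other
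factors we replace each particle by the corresponding $u_i$. By (\ref{Vprime}) this
changes $\log w$ by at most $J^C\sqrt\eps=o(1)$.

\section{Sizes of the Top Clusters}\label{sizes}
In this section $n$ is the largest index not exceeding $J$ such that the particles
$n$ and $n+1$ lie in different clusters, and $E$ is the corresponding exterior. This
choice of $n$ puts no further condition on the particles above $E$. On $\cR$ we have
$n\ge J-3M$, and $E$ lies below $-4W$.

\subsection{Most Clusters}
A rough comparison of weights gives

\begin{lemma}\label{most}
With high probability, at most $J/\sqrt L$ of the top $n$ particles belong to heavy
clusters.
\end{lemma}

\Prf Fix a good $E$. Up to normalization and a factor $e^{O(J)}$ from $F$, the top
$n$ particles have the weight
$\cW(\xi)=\prod_{i<j\le n}|\xi_i-\xi_j|\prod_{i\le n}e^{V(\xi_i)}$. Let $\cW^*$ be
its maximum over real vectors in $[\xi_{n+1},M+1]^n$.

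Consider a configuration in $\cR$ with more than $B=J/\sqrt L$ particles in heavy
clusters. The number of pairs inside clusters is
$\frac12\sum q_i(q_i-1)\ge\frac12((k-1)n+B)$. Replace $\xi_i$ by
$\xi_i+(n+1-i)J^{-3}$. By (\ref{Vprime}), $\sum V(\xi_i)$ drops by at most one. No
distance decreases, and each distance inside a cluster grows from at most $J\eps$ to
at least $J^{-3}$. Hence $\cW(\xi)\le e\,\cW^*(J^4\eps)^{((k-1)n+B)/2}$. There are at
most $2^n(J/\eps)^{n/k}$ such configurations, so their total weight is at most
\begin{equation}\label{up}
 e^{CJ\log J}\,\cW^*\,\eps^{(k-1)n/2-n/k}\,(J^4\eps)^{B/2}.
\end{equation}

We next bound the normalization from below. Write $n=n_1+k+\cdots+k$ with
$n_0\le n_1<n_0+k$. Then $n_1\in S$, since it is a multiple of $g$. Divide a maximizer
of $\cW$ into $n'$ consecutive groups of these sizes. The factors inside the groups
have product at most $e^{CJ\log J}$, and we discard them. Then, one group at a time,
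move all its points to that member at which $V$ plus the logarithmic potential of the
other groups is largest. The product of the remaining factors does not decrease. We
obtain points $v_1>\cdots>v_{n'}$ with $e^{\cH(q,v)}\ge e^{-CJ\log J}\cW^*$.

Now place the $i$th cluster anywhere in $v_i+J^{-3}[2(n'-i)+1,\,2(n'-i)+2]$. Distances
between different clusters are at least those between the $v_i$. Distances inside
clusters are at least $\eps$, and the sum of the potentials drops by $O(1)$. There are
at least $(2J^3\eps)^{-n'}$ placements, and $n'\ge n/k-C$. Their total weight is at
least $e^{-CJ\log J}\,\cW^*\,\eps^{(k-1)n/2-n/k+C}$. The ratio of (\ref{up}) to this
quantity is at most $\exp(CJ\log J+CL-C^{-1}J\sqrt L)$. It tends to zero because
$\log J=O(\log L)$. \qed

\subsection{All Clusters near the Edge}
Lemma \ref{most} still allows the very first cluster to be heavy. We now show

\begin{proposition}\label{blocks}
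With high probability, the top $m$ clusters are all blocks.
\end{proposition}

\Rem Transferring a charge $t$ from the edge to depth $W$, with a suitable
displacement of the clusters in between, changes the logarithm of the weight by about
$tZ+t^2Q$. We do not estimate the random coefficient $Z$. It is enough that $Q$ is
large and positive, and that a heavy cluster makes both signs of $t$ available.

\Prf Put $\delta=K/\sqrt W$. The interval $[-2W,-W]$ contains of order $J/K$ disjoint
intervals of length $\delta$. On $\cR$ each of them holds between $K/C$ and $CK$
particles. By Lemma \ref{most} and averaging, there is a deterministic $v\in[W,2W]$
such that $I=[-v-\delta,-v]$ contains the position of a block with high probability.

Let $\cB$ be the event that this happens, that $\cR$ holds, that the conclusion of
Lemma \ref{gaps} holds for the indices $2K$ and $J$, and that one of the top $m$
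clusters is heavy. We must show that $\PP[\cB]\to0$. We condition on a good $E$. On
$\cB$, let $u_+$ be the position of the first heavy cluster and $q=k+s$ its size. Then
$1\le s\le3M$ and $|u_+|\le CK^{2/3}$. Let $u_-$ be the position of the first block in
$I$.

\medskip\noindent\emph{A family of deformations.}
Write $y=-u$ and $\rho(y)=\sqrt y/\pi$. Let $\chi(y)$ equal $1$ on $[2K,v-2\delta]$,
vanish outside $[K,v-\delta]$, and be linear on the two ramps in between. Put
$\psi(u)=\chi(y)/\rho(y)$, with $\psi=0$ where $\chi=0$. Then $|\psi'|\le C/K$, and
$\psi$ vanishes near $u_+$, on $I$ and on $E$.

For $|t|\le3M$, give the clusters at $u_+$ and $u_-$ the charges $q-t$ and $k+t$, and
move every $u_i$ to $u_i+t\psi(u_i)$. This changes each gap by a factor $1+o(1)$. Let
$G(t)$ be the resulting change of $\cH$, plus the logarithm of the Jacobian,
$\sum_i\log(1+t\psi'(u_i))$. With
$\mu=\sum_iq_i\delta_{u_i}+\sum_{j>n}\delta_{\xi_j}$, define
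\begin{align*}
 \Sigma_1&=\int\psi(u)\Bigl(\frac1{u-u_-}+\frac1{u_+-u}\Bigr)\mu(du),\\
 \Sigma_2&=\iint_{u>u'}\psi[u,u']^2\,\mu(du)\mu(du'),\qquad
 \psi[u,u']=\frac{\psi(u)-\psi(u')}{u-u'} .
\end{align*}
The logarithm of the distance between two atoms changes by $\log(1+t\psi[u,u'])$. The
linear part of $V$ contributes a term linear in $t$. Also
$\sum_i\psi'(u_i)^2\le C/K$. Taylor expansion therefore gives
\begin{equation}\label{G}
\begin{gathered}
 G(t)=tZ+t^2Q+O\bigl(M^3K^{-1}(1+\Sigma_1+\Sigma_2)\bigr),\\
 Q=-\log(u_+-u_-)+\Sigma_1-\tfrac12\Sigma_2,
\end{gathered}
\end{equation}
where $Z$ does not depend on $t$.

\medskip\noindent\emph{The coefficient $Q$.}
Divide $K\le y\le4W$ into cells whose mass under $\rho(y)dy$ is comparable to
$\sqrt K$, respecting the ends of the ramps. By (\ref{R}), $\mu$ and $\rho(y)dy$ give
each cell the same mass up to a factor $1+o(1)$. Each cell is short compared with both
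$y$ and $\delta+|y-v|$. The three main integrands below thus vary by a factor $1+o(1)$
on cells, and we may replace $\mu$ by $\rho(y)dy$ in them.

The ramps contribute $O(1)$ to $\Sigma_1$. Between them $\psi\rho=1$, so
\[
 \Sigma_1=(1+o(1))\Bigl(\log\frac W\delta+\log\frac WK\Bigr)
 =\tfrac52\log W-2\log K+o(\log K).
\]
In $\Sigma_2$, the pairs with $2K\le y<y'\le v-2\delta$ give $1+o(1)$ times
\[
 \iint\frac{dy\,dy'}{\sqrt{yy'}\,(\sqrt y+\sqrt{y'})^2}
 \le\int_{2K}^{v}\frac{dy}{y}\le\log W .
\]
The pairs with $2K\le y\le v-2\delta$ and $v-\delta\le y'\le4W$ give at most $1+o(1)$
times
\[
 \int_{2K}^{v-2\delta}\frac{dy}{\rho(y)}
 \int_{v-\delta}^\infty\frac{\rho(y')\,dy'}{(y'-y)^2}
 \le\log\frac v\delta+2\pi\le\tfrac32\log W ,
\]
where we used $\rho(y')\le\rho(y)+\rho(y'-y)$. The other pairs with
$\psi[u,u']\ne0$ contribute $O(1)$, by (\ref{R}) and the following bounds.
\begin{itemize}
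\item The region $y<2K$ has mass $O(K^{3/2})$, and there
$|\psi[u,u']|\le CK^{-1/2}/(K+|y'|)$.
\item The ramp $v-2\delta\le y\le v-\delta$ has mass $O(K)$. There $|\psi[u,u']|$ is
at most $CW^{-1/2}/(\delta+|y'-v|)$ for $y'\ge v/2$, and at most $C/(W\sqrt{y'})$ for
$2K\le y'<v/2$.
\item For $2K\le y\le v$ and $y'>4W$, we have $|\psi[u,u']|\le C/(y'\sqrt y)$.
\end{itemize}
So $\Sigma_2\le(\frac52+o(1))\log W$. The error in (\ref{G}) is thus $o(1)$. Since
$u_+-u_-\le3W$, for large $N$ we obtain
\begin{equation}\label{Q}
 Q\ge\bigl(-1+\tfrac52-\tfrac54\bigr)\log W-2\log K-o(\log K)\ge22\log K .
\end{equation}

\medskip\noindent\emph{Two moves.}
The deformation with $t=s$ exchanges the sizes of the clusters at $u_+$ and $u_-$. Its
result is separated and has the same collection of sizes. Let $R$ be the ratio of the
new density to the old one, times the Jacobian. By (\ref{dens}),
$\log R=G(s)+o(1)$. The original configuration is recovered once the two exchanged
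clusters are named, so each configuration has at most $CK^2$ preimages in $\cB$. A
change of variables gives
\begin{equation}\label{m1}
 \EE[R\,\mathbf 1_{\cB}\mid E]\le CK^2 .
\end{equation}

For the second move, displace the clusters as for $t=-k$, remove the block at $u_-$,
and insert it at $u_+ +\sigma$, where $K^{-8}\le\sigma\le2K^{-8}$. By Lemma \ref{gaps}
all other clusters are at distance at least $K^{-5}/C$ from $u_+$. So the result is
again separated, with the same collection of sizes. On $[u_+,u_++\sigma]$ the potential
of the other clusters plus $V$ has derivative $O(K^7)$. Indeed, the charges above $-K$
give $O(K^{3/2}K^5)$. The rest gives $O(\sqrt K)$ by (\ref{force}), and the move alters
this by $o(1)$. Hence the density ratio times the Jacobian, $R'(\sigma)$, satisfies
$\log R'(\sigma)=G(-k)+kq\log\sigma+o(1)$. The original configuration and $\sigma$ are
recovered from the new configuration, the rank of the inserted block and the value
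$u_-\in I$. Therefore
\begin{equation}\label{m2}
 \EE\Bigl[\mathbf 1_{\cB}\int_{K^{-8}}^{2K^{-8}}R'(\sigma)\,d\sigma\Bigm|E\Bigr]
 \le K|I|\le K .
\end{equation}

By (\ref{m1}), (\ref{m2}) and Markov's inequality, outside a subset of $\cB$ of
probability $O(1/K)$ we have $R\le K^{10}$, and $R'(\sigma)\le K^{10}$ for some
$\sigma$. But $Z$ cancels in the following combination, and (\ref{Q}) gives
\[
 \frac{\log R}{s}+\frac{\log R'(\sigma)}{k}\ge q\,(Q-8\log K)-o(1)>20\log K
\]
everywhere on $\cB$, as $q\ge2$. These bounds are incompatible. Hence
$\PP[\cB]=O(1/K)$. \qed

\section{Scaling Limit}\label{scaling}
\subsection{At the Origin}
Let $c_0$ be the space of sequences tending to zero, with the supremum norm. Define
$e^N\in c_0$ by $e^N_j=\xi_j-\zeta^N_j$ for $j\le N$ and $e^N_j=0$ for $j>N$. For the
matrix (\ref{T}) at $\tau=0$, define $\tilde e^{\,n}$ in the same way from the upper
half of the eigenvalues and the scaled semicircle quantiles. We show

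\begin{proposition}\label{origin}
For the rule (\ref{rule}) and $\beta=k^2$, both $e^N$ and $\tilde e^{\,n}$ converge in
law in $c_0$ to
\begin{equation}\label{lim0}
 \bigl(k^{2/3}\Lambda^\beta_{\lceil j/k\rceil}-\zeta_j\bigr)_{j\ge1}.
\end{equation}
The same holds with $(k,\beta)=(1,2)$ for the full space model and the GUE.
\end{proposition}

\Prf We begin with a comparison, in which $m$ is any large integer and $M=m^{1/10}$.
Call a potential $V$ \emph{regular} if there are points
$\xi_{km+1}\ge\cdots\ge\xi_{m^4}$ with $|\xi_j-\zeta_j|\le CMm^{-1/3}$ such that
\begin{equation}\label{reg}
 \Bigl|V'(u)-\sum_{km<j\le m^4}\frac1{u-\xi_j}+\frac2\pi|\zeta_{m^4}|^{1/2}\Bigr|
 \le Cm^{-2/3},\qquad \xi_{km+1}<u\le M .
\end{equation}
Let $\PP_V$ be the law on $M\ge u_1>\cdots>u_m>\xi_{km+1}$ with density
$p_V\propto\prod_{i<j}(u_i-u_j)^\beta\prod_ie^{\beta V(u_i)/k}$.

Let $V,\tilde V$ be regular and put $\eta=m^{-1/5}$. Then
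$\tilde\xi_j+\eta-\xi_j\ge\eta/2$. So for $\tilde\xi_{km+1}+\eta<u\le M$, each difference
$(u-\eta-\tilde\xi_j)^{-1}-(u-\xi_j)^{-1}$ is positive. For $j\le2km$ it is at least
$\eta m^{-4/3}/C$. Since $\eta m^{-1/3}\gg m^{-2/3}$, we get
$\tilde V'(u-\eta)\ge V'(u)$. The factor
$\mathbf 1\{u_1>\cdots>u_m\}\prod(u_i-u_j)^\beta$ is translation invariant and
log-supermodular. Hence (D) shows that $\PP_{\tilde V}$, shifted up by $\eta$, dominates
$\PP_V$. Consequently, if the laws of $u$ and $\tilde u$ are within $\theta$ in total
variation of mixtures of regular laws $\PP_V$, then
\begin{equation}\label{comp}
 \PP[u\in A]\le\PP[\tilde u+m^{-1/5}\in A]+2\theta
 \quad\text{for every increasing set }A\subset\mathbb R^m,
\end{equation}
and the same holds with $u$ and $\tilde u$ exchanged.

\medskip\noindent\emph{The Gaussian ensemble.}
Put $u^{(n)}_j=(kn)^{2/3}(x_j-2)$, and let the $\xi_j$ be these points repeated $k$
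times. Suppose $m^{10}\le n\le m^{20}$, and apply (B) with $\theta=1/400$. With
probability $1-O(m^{-10})$ we have $u_1^{(n)}\le M$, and the counting bound in (\ref{R})
holds for the semicircle law. The derivation of (\ref{force}) applies with
$Y=|\zeta_{m^4}|\asymp m^{8/3}$, since the equilibrium force again vanishes at the edge.
The additional errors are $O(Y^{3/2}n^{-2/3})$ from the density and $O(|u|n^{-1/3})$
from the quadratic potential. Cutting the sum at the index $m^4$ instead of the level
$-Y$ costs $O(M/Y)$. This proves (\ref{reg}). So (\ref{comp}) applies to the top $m$
points with $\theta=O(m^{-10})$.

Fix a large $j$ and let $m_i=j^{2^i}$. We use (\ref{comp}) with $m=m_i$ to pass from any
size in $[m_i^{10},m_{i+1}^{10}]$ to the size $m_i^{10}$. Continuing down to the size
$j^{10}$, where (B) applies, and summing the errors, we find
\begin{equation}\label{tail}
 \PP\bigl[|u^{(n)}_j-\zeta_{kj}|>Cj^{-1/5}\bigr]\le Cj^{-10},\qquad n\ge j^{10}.
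\end{equation}
For $j\le n^{1/10}$ the scaled quantiles differ from $\zeta_{kj}$ by $o(1)$, uniformly.
For $n^{1/10}<j\le n/2+1$ we use (B) directly. Thus $\sup_{j>j_0}|\tilde e^{\,n}_j|\to0$
in probability as $n\to\infty$ and then $j_0\to\infty$. Together with (A), this proves
the convergence of $\tilde e^{\,n}$.

\medskip\noindent\emph{The lattice gas.}
Now let $m$ be as in (\ref{scales}). By Proposition \ref{blocks} we may condition on the
top $m$ clusters being blocks, and on a good exterior below them. Its potential $V$ is
regular, by (\ref{pos}) and (\ref{force}). By (\ref{dens}), the conditional density of
$u$ on separated configurations is $(1+o(1))Z_Ep_V$ for some constant $Z_E$. Here the
formula for $p_V$ is extended up to $2M$.

The translation $u_i\mapsto u_i+(m+1-i)\sqrt\eps$ maps the support of $\PP_V$ into the
separated configurations. By (\ref{Vprime}) it multiplies $p_V$ by at least $1-o(1)$.
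Hence $Z_E\le1+o(1)$. By Proposition \ref{rigid} and Lemma \ref{gaps}, $u$ is separated
and $u_1\le M$ with high probability. So the law of $u$ is within $o(1)$ in total
variation of a mixture of regular laws $\PP_V$.

We apply (\ref{comp}) to $u$ and the Gaussian ensemble of size $m^{10}$. By (A), any
fixed number of the $u_j$ converge jointly to $k^{2/3}\Lambda_j^\beta$. By (\ref{tail}),
$\max_{j_0<j\le m}|u_j-\zeta_{kj}|\to0$ in probability as $N\to\infty$ and then
$j_0\to\infty$. The particles of index larger than $K$ are controlled by (\ref{pos}).
This proves the convergence of $e^N$.

For the full space model all logarithms of weight ratios are doubled, and there is no
constraint. Proposition \ref{rigid} holds with the same proof. The proof of Lemma
\ref{gaps} now covers adjacent particles too, since nothing forbids separating them. So
the top $m$ particles are isolated, and (\ref{dens}) holds with $\cH$ doubled. The
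preceding argument then applies with $(k,\beta)=(1,2)$. \qed

\subsection{Near the Origin}
We can now state the main result.

\begin{theorem}\label{main}
Fix $0<\alpha<1$, a non-empty set $S$ of positive integers closed under addition, and a
finite range energy $\Phi$ as in (\ref{rule}). Let $k=\min S$. As $N\to\infty$ through
$S$, the variables $H_{N,i}(\tau)$, $i\ge1$, $\tau\ge0$, converge in finite dimensional
distributions to a process $\cA^{(k)}_i(\tau)$ whose law depends only on $k$. This process
is also the finite dimensional limit of the transition ensemble $T_{n,i}(\tau)$ with
multiplicity $k$ and $\beta=k^2$. At the origin,
\begin{equation}\label{TW}
 \bigl(\cA^{(k)}_i(0)\bigr)_{i\ge1}\overset{\rm law}{=}
 \bigl(k^{2/3}\Lambda^{k^2}_{\lceil i/k\rceil}\bigr)_{i\ge1}.
\end{equation}
\end{theorem}

\Rem Every $k$ occurs, for instance with $S=\{k,k+1,\ldots\}$, which forbids finitely many
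local patterns. For $k=1,2$ the theorem shows that the two limits of \cite{SI} are
universal in the class (\ref{rule}). The proof describes $\cA^{(k)}$ as the Airy line
ensemble conditioned to start from the points (\ref{TW}).

\Prf Let $\varphi$ be a bounded, non-decreasing Lipschitz function of finitely many of the
variables indexed by $(i,\tau)$. Put $g_N(\lambda)=\EE[\varphi(H_N)\mid\lambda(0)=\lambda]$.
This function is the same for all $F$, including the full space model.

Suppose that $\lambda_j\le\lambda'_j+l$ for all $j$, where $l\ge0$ is an integer. Take an
array (\ref{zigzag}) starting from $\lambda$, and an array starting from $\lambda'$ with $l$
added to all entries. Their entrywise minimum is an array of the first kind, and their
maximum is one of the second kind. The signs of the increments are fixed by
(\ref{zigzag}), so the logarithm of the product in (\ref{weight}) is linear in the entries.
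By (D) the second array dominates the first. Hence
\begin{equation}\label{lip}
 |g_N(\lambda)-g_N(\lambda')|\le C_\varphi\|e^N(\lambda)-e^N(\lambda')\|.
\end{equation}

Let $x$ be a non-increasing sequence with $x-\zeta\in c_0$. We claim that the event
$B_\eta=\{\|\cA(0)-x\|<\eta\}$ has positive probability for every $\eta>0$. By Proposition
\ref{origin}, $\cA(0)-\zeta\in c_0$ almost surely. So for some $p$ the event
$\sup_{j>p}|\cA_j(0)-x_j|<\eta/2$ has positive probability. On it, the set of
$z_1>\cdots>z_p>\cA_{p+1}(0)$ with all $|z_j-x_j|<\eta$ is open and non-empty. The Brownian
bridges in (C) pass through this set with positive probability, which proves the claim.

For the full space model, (C) and Proposition \ref{origin} give the joint convergence of
$(e^N,\varphi(H_N))$ to $(\cA(0)-\zeta,\varphi(\cA))$. Thus, for all but countably many
$\eta$, the mean of $g_N$ in that model given $\|e^N-(x-\zeta)\|<\eta$ tends to
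$\EE[\varphi(\cA)\mid B_\eta]$. Let $\lambda^N$ be any partitions with
$e^N(\lambda^N)\to x-\zeta$. By (\ref{lip}),
\[
 \limsup_{N\to\infty}\bigl|g_N(\lambda^N)-\EE[\varphi(\cA)\mid B_\eta]\bigr|\le C_\varphi\eta .
\]
Letting $\eta\to0$ through the permitted values, we see that both limits in
\begin{equation}\label{gx}
 g(x):=\lim_{\eta\to0}\EE[\varphi(\cA)\mid B_\eta]=\lim_{N\to\infty}g_N(\lambda^N)
\end{equation}
exist and agree. The same domination, with one fixed $\eta$, shows that each
$H_{N,i}(\tau)$ is tight given $\lambda(0)=\lambda^N$.

For the rule (\ref{rule}), realize the convergence in Proposition \ref{origin} almost surely
on one probability space. Then (\ref{gx}) gives $\EE\varphi(H_N)\to\EE g(x)$, where $x$ is the
right hand side of (\ref{TW}). Such functions $\varphi$ determine a law, so the first and the
last assertions follow.

It remains to treat the matrices. Let $\tilde g_n(\xi)$ be the mean of $\varphi(T_n)$ when the
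scaled initial eigenvalues are $\xi_1\ge\cdots\ge\xi_{kn}$. We claim that, for large $n$,
\begin{equation}\label{lip2}
 |\tilde g_n(\xi)-\tilde g_n(\xi')|\le C_\varphi\Bigl(\max_{j\le kn/2}|\xi_j-\xi_j'|
 +\frac1n\sum_{j>kn/2}|\xi_j-\xi'_j|\Bigr).
\end{equation}
Drive all matrices by the same noise. Every $T_{n,i}(\tau)$ is non-decreasing in the initial
diagonal entries, and it grows by at most $l$ when $l\ge0$ is added to all of them. The function
$f(\xi)=\EE\sum_{i\le p}T_{n,i}(\tau)$ is convex, and it is symmetric by unitary invariance of
the noise. For $\tau>0$ it is smooth, so on ordered vectors
$\partial_1f\ge\partial_2f\ge\cdots\ge0$. These derivatives have sum at most $p$, and hence
$\partial_jf\le p/j$. For $\tau=0$ it does not depend on the lower half of an ordered vector.

Let $l$ be the maximum in (\ref{lip2}). Passing from $\xi'$ to $\xi'+l$ raises $\tilde g_n$ by
at most $C_\varphi l$. Passing on to $\xi\vee(\xi'+l)$ raises only coordinates with $j>kn/2$,
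each by at most $|\xi_j-\xi_j'|$. All eigenvalues move up, so the bound on $\partial_jf$
controls the increase of $\tilde g_n$. The final vector dominates $\xi$. Exchanging the roles
of $\xi$ and $\xi'$ gives (\ref{lip2}).

By (B), the mean deviation of the lower half of the scaled eigenvalues from their quantiles
tends to zero in probability, for every $\beta$. We can therefore repeat the proof of
(\ref{gx}), using (\ref{lip2}) and the stationary process of size $kn$ in place of (\ref{lip})
and the full space model. By (C) the same function $g$ results. Proposition \ref{origin} now
gives $\EE\varphi(T_n)\to\EE g(x)$. \qed

\section{Models with a Source at the Origin}\label{source}
The two ensembles of \cite{SI} are generated by the growth rule
\begin{equation}\label{png}
 h(r,t+1)=\max\{h(r-1,t),h(r,t),h(r+1,t)\}+\omega(r,t+1),\qquad h(r,0)=0 .
\end{equation}
Here $\omega(r,t)=\omega(-r,t)$ vanishes unless $|r|<t$ and $t-r$ is odd. The remaining
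nucleations with $r>0$ are independent and geometric with parameter $\alpha^2$. One might hope
to obtain the limits with $k\ge3$ from a suitable source $\omega(0,t)$. We show that this is
impossible.

\begin{theorem}\label{nogo}
Let the nucleations at the origin be arbitrary non-negative random variables. They may depend
on $N$, on each other and on the bulk nucleations. Every subsequential limit in law $\Xi$ of
$(h(0,2N)-aN)/(dN^{1/3})$ satisfies
\begin{equation}\label{lower}
 \liminf_{s\to\infty}s^{-3/2}\log\PP[\Xi\ge s]\ge-\tfrac43 .
\end{equation}
In particular, $\Xi$ is not distributed as a translate of $\cA_1^{(k)}(0)$ for any $k\ge3$.
\end{theorem}

\Rem The constant is attained without a source. The cases $k=1,2$ are realized in \cite{SI}.

\Prf The solution of (\ref{png}) is non-decreasing in the nucleations. So $h(0,2N)$ is at least
the height of the model without a source. The scaled limit of that height is the GSE law
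\cite{BR}, which is the law of $\cA^{(2)}_1(0)$. By (A) and (\ref{TW}),
\[
 \log\PP[\cA^{(k)}_1(0)>s]\sim-\tfrac23k^2\bigl(k^{-2/3}s\bigr)^{3/2}=-\tfrac23k\,s^{3/2}.
\]
For $k=2$ this gives (\ref{lower}). For $k\ge3$ every translate violates (\ref{lower}). \qed

\section{Discussions}
For a general rule, (\ref{weight}) is an equilibrium measure on non-intersecting lines, and we
do not claim that it comes from a growth process. Theorem \ref{nogo} shows that the distinction
matters. With the same bulk weights, the lines have infinitely many universality classes at the
wall, and only the first two of these are reached by a source. The tail computed in its proof
also shows that the processes $\cA^{(k)}$ are all different.

The condition $S+S\subset S$ lets the gas be compressed to full density, so that the limit
shape is that of the droplet. For other sets, such as finite ones, the shape can change. We have
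not treated them. Nor have we treated energies of infinite range, or proved tightness of the
lines in the uniform topology.

If clusters smaller than $k$ receive a weight which vanishes as a suitable power of $N$, we
expect crossovers between different squares, analogous to the GOE-GSE crossover of \cite{BR}.
This remains a conjecture. The coefficient $Q$ in (\ref{G}) is insensitive to the weights $z_q$,
so the two moves of section \ref{sizes} may be useful there too.

\section{Conclusion}
We have found the finite dimensional scaling limit near the origin of the multi-layer PNG lines,
for every constraint on cluster sizes closed under addition and every finite range boundary
energy. Only the smallest permitted clusters survive at the edge. If their size is $k$, the limit
is the transition from $\beta=k^2$ to the unitary class. The orthogonal and symplectic cases are
the first two members of this sequence, and they are the only members that a non-negative source
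can produce in the same scaling.

\begin{thebibliography}{99}
\bibitem{PS} M.~Pr\"ahofer and H.~Spohn. Scale invariance of the PNG droplet and the Airy
process. {\em J. Stat. Phys.}, 108:1071--1106, 2002.
\bibitem{Jo2003} K.~Johansson. Discrete polynuclear growth and determinantal processes.
{\em Commun. Math. Phys.}, 242:277--329, 2003.
\bibitem{BR} J.~Baik and E.~M. Rains. Symmetrized random permutations. In {\em Random Matrix
Models and Their Applications}, MSRI Publ. 40, 2001.
\bibitem{SI} T.~Sasamoto and T.~Imamura. Fluctuations of a one-dimensional polynuclear growth
model in a half space. cond-mat/0307011; {\em J. Stat. Phys.}, 115:749--803, 2004.
\bibitem{FNH} P.~J. Forrester, T.~Nagao and G.~Honner. Correlations for the orthogonal-unitary
and symplectic-unitary transitions at the hard and soft edges. {\em Nucl. Phys. B},
553:601--643, 1999.
\bibitem{BoR} A.~Borodin and E.~M. Rains. Eynard-Mehta theorem, Schur process, and their
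Pfaffian analogs. {\em J. Stat. Phys.}, 121:291--317, 2005.
\bibitem{BBCS} J.~Baik, G.~Barraquand, I.~Corwin and T.~Suidan. Pfaffian Schur processes and
last passage percolation in a half-quadrant. {\em Ann. Probab.}, 46:3015--3089, 2018.
\bibitem{BBNV} D.~Betea, J.~Bouttier, P.~Nejjar and M.~Vuleti\'c. The free boundary Schur
process and applications I. {\em Ann. Henri Poincar\'e}, 19:3663--3742, 2018.
\bibitem{DY} E.~Dimitrov and Z.~Yang. Half-space Airy line ensembles. arXiv:2505.01798.
\bibitem{DSY} E.~Dimitrov, C.~Serio and Z.~Yang. The pinned half-space Airy line ensemble.
arXiv:2601.04546.
\bibitem{DDY} S.~Das, E.~Dimitrov and Z.~Yang. Pinning in non-critical half-space geometric
last passage percolation. arXiv:2603.24616.
\bibitem{LT} J.-G. Luque and J.-Y. Thibon. Pfaffian and Hafnian identities in shuffle algebras.
{\em Adv. Appl. Math.}, 29:620--646, 2002.
\bibitem{Si} C.~D. Sinclair. Ensemble averages when $\beta$ is a square integer.
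{\em Monatsh. Math.}, 166:121--144, 2012.
\bibitem{RSX} B.~Rider, C.~D. Sinclair and Y.~Xu. A solvable mixed charge ensemble on the line:
global results. {\em Probab. Theory Relat. Fields}, 155:127--164, 2013.
\bibitem{GH} A.~Guionnet and J.~Huang. Rigidity and edge universality of discrete
$\beta$-ensembles. {\em Comm. Pure Appl. Math.}, 72:1875--1982, 2019.
\bibitem{HXX} J.~Huang, S.~Xu and Y.~Xu. Dynamical edge universality and the Airy$_\beta$ line
ensemble. arXiv:2611.25364.
\bibitem{ST} E.~B. Saff and V.~Totik. {\em Logarithmic Potentials with External Fields}.
Springer, 1997.
\bibitem{Th} E.~Thoma. Overcrowding and separation estimates for the Coulomb gas.
{\em Comm. Pure Appl. Math.}, 77, 2024.
\bibitem{Jo1998} K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices.
{\em Duke Math. J.}, 91:151--204, 1998.
\bibitem{BFG} F.~Bekerman, A.~Figalli and A.~Guionnet. Transport maps for $\beta$-matrix models
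and universality. {\em Commun. Math. Phys.}, 338:589--619, 2015.
\bibitem{BEY} P.~Bourgade, L.~Erd\H{o}s and H.-T. Yau. Edge universality of beta ensembles.
{\em Commun. Math. Phys.}, 332:261--353, 2014.
\bibitem{CH} I.~Corwin and A.~Hammond. Brownian Gibbs property for Airy line ensembles.
{\em Invent. Math.}, 195:441--508, 2014.
\bibitem{AH} A.~Aggarwal and J.~Huang. Strong characterization for the Airy line ensemble.
arXiv:2308.11908.
\bibitem{KT} M.~Katori and H.~Tanemura. Zeros of Airy function and relaxation process.
{\em J. Stat. Phys.}, 136:1177--1204, 2009.
\bibitem{RRV} J.~A. Ram\'{\i}rez, B.~Rider and B.~Vir\'ag. Beta ensembles, stochastic Airy
spectrum, and a diffusion. {\em J. Amer. Math. Soc.}, 24:919--944, 2011.
\bibitem{Pr} C.~J. Preston. A generalization of the FKG inequalities.
{\em Commun. Math. Phys.}, 36:233--241, 1974.
\bibitem{Jo2000} K.~Johansson. Shape fluctuations and random matrices.
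{\em Commun. Math. Phys.}, 209:437--476, 2000.
\end{thebibliography}
\end{document}
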